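# Constant Christoffel functions without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sphere or a product of spheres, the Christoffel function of the uniform measure is constant in every degree, because a compact group acts transitively. We ask whether, conversely, constancy in every degree forces the support to be a homogeneous space. For connected curves it does. In every dimension at least two it does not. We embed the Klein bottle, and every closed flat manifold with holonomy of odd order, as a real algebraic set on which the Christoffel function is exactly constant in all degrees. On some of these manifolds no compact Lie group of positive dimension acts effectively, even by homeomorphisms.

## 1 Introduction

### Reference measures for density estimation

Pauwels, Putinar and Lasserre [15] use the Christoffel function to estimate densities on real algebraic sets. Their convergence theorem requires a reference measure whose Christoffel function is asymptotically constant on its support. On the sets used in their density experiments (circle, sphere, bi-torus), symmetry makes this function exactly constant in every degree. Their convergence rate on the sphere uses this exactness.

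This raises a converse question. *If the Christoffel function cannot tell the points of the support apart in any degree, must the support be a homogeneous space?* We have not found this question in the literature. Work on general supports concerns the limit of large degree [9, 12] or modifies the kernel [2].

### Kernels with constant diagonal

By the Kiefer–Wolfowitz theorem [10], the measures in question are those which are D-optimal designs on their support for polynomial regression of all degrees at once. On the ball, the box and the simplex, exact identities in all degrees hold after localizing terms are added [7, 13].

Two classical constructions give weaker forms of constancy without symmetry. Strongly regular graphs give finite examples [5], which need not have any affine symmetry. In a single degree, there are non-equivariant families of spherical harmonics with constant sum of squares [6]. In both cases the underlying space is still homogeneous.

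The closest earlier questions concern other kernels. Arezzo, Loi and Zuddas [1] record the question whether a compact Kähler manifold whose Bergman functions are all constant must be homogeneous. Wang, Wyman and Xi [16] prove that a closed Riemannian surface is homogeneous if all its Laplace spectral projectors have constant diagonal. One step of their proof is to exclude the Klein bottle.

### Results

(i) Constancy in every degree forces the support to be a compact real algebraic set, and the support determines the measure. In dimension one, the support is a disjoint union of analytic circles.

(ii) Constancy does not force homogeneity in any higher dimension. It occurs on the Klein bottle, in contrast with [16], and on every closed flat manifold whose holonomy group has odd order. In dimension eight this includes a manifold with no nontrivial circle action.

### Organisation of the paper

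Section 2 fixes notation and recalls the homogeneous examples. Sections 3 and 4 state results (i) and (ii), and Section 5 discusses their limits. The proofs are in Section 6, with three technical lemmas in the Appendix.

## 2 The homogeneous case

### 2.1 Notations and definition

Let $\mu$ be a probability measure on $\mathbb R^p$ with finite moments and support $Z$. Let $L^2_d(\mu)$ be the space of restrictions to $Z$ of real polynomials of degree at most $d$. Its dimension $N_d$ is the rank of the moment matrix. Given an orthonormal basis $(P_i)$ of this space, the Christoffel–Darboux kernel and the Christoffel function are, for $x,y\in Z$,
$$\kappa_{\mu,d}(x,y)=\sum_i P_i(x)P_i(y),\qquad 
\Lambda_{\mu,d}(x)=\frac1{\kappa_{\mu,d}(x,x)}=\min_{P\in L^2_d(\mu),\ P(x)=1}\int P^2d\mu .$$

**Definition.** The measure $\mu$ is *level* if $\Lambda_{\mu,d}$ is constant on $Z$ for every $d$. The constant is then $1/N_d$.

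We use homogeneity in a weak sense: $Z$ is *homogeneous* if some compact Lie group acts on it continuously and transitively.

### 2.2 Isotropy and products

**Lemma 1.** *If a group of invertible affine maps preserves $\mu$ and is transitive on $Z$, then $\mu$ is level. A product of two level measures is level.*

*Proof.* Such a group acts by isometries on $L^2_d(\mu)$, so it preserves the kernel. For a product, take orthonormal bases $(P_i)$ and $(Q_j)$ of the two factors, graded by degree. The sum of squares in each exact degree is constant. The functions $P_iQ_j$ with $\deg P_i+\deg Q_j\le d$ form an orthonormal basis for the product. ∎

## 3 Consequences of constancy

**Proposition 2.** *The support of a level measure is a compact real algebraic set. Two level measures with the same support are equal.*

The first assertion parallels a theorem of Kirchheim and Preiss on uniformly distributed measures [11]. The second is the familiar uniqueness of the optimal moment matrix [10].

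**Theorem 3.** *Let $\mu$ be a level measure whose support $Z$ has dimension one. Then $Z$ is a compact real analytic submanifold of $\mathbb R^p$, without boundary. If $Z$ is connected, the circle group acts on it analytically and transitively, preserving $\mu$.*

## 4 The inhomogeneous case

### 4.1 Setting and main result

By Bieberbach's theorem, a closed connected flat $n$-manifold has the form $M=T/\Gamma$. Here $T=\mathbb R^n/\mathbb Z^n$, and $\Gamma$ is a finite group of affine maps which acts freely and contains no nontrivial translation. This group is isomorphic to the holonomy group of $M$. Let $\lambda$ be the normalized volume of $M$.

**Theorem 4.** *Let $M$ be a flat Klein bottle, or any closed connected flat manifold whose holonomy group has odd order. There is a real analytic embedding $\Phi\colon M\to\mathbb R^p$, given by trigonometric polynomials, such that $\Phi_*\lambda$ is level.*

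**Corollary 5.** *For every $n\ge2$ there is a level measure whose support is a connected closed $n$-manifold that is not homogeneous. For $n=8$ the support can be chosen so that every compact Lie group acting on it continuously and effectively is finite.*

These measures satisfy the reference measure assumption of [15, Section 5]. The theorem proved there gives $N_d\Lambda_{f\Phi_*\lambda,d}\to f$ uniformly on $\Phi(M)$, for every positive continuous density $f$.

### 4.2 Idea of the construction

Once the embedding is chosen, it determines the polynomials of every degree, so finitely many choices must satisfy infinitely many identities. We therefore construct all degrees together, as a finitely generated graded algebra.

We start from the $\Gamma$-invariant Fourier modes with frequencies in a dilated polytope. Since $\Gamma$ acts freely, their oscillations cancel in the sum of squares, except for a contribution from the boundary of the polytope. We cancel this contribution with suitable mixtures of modes lying at depth between $c$ and $2c$ below the boundary. A product of two mixtures has depth at least $2c$, where all modes are present, so these products impose no new condition.

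## 5 Discussion

The ambient dimension in Theorem 4 is large and we do not estimate it. The embeddings are not claimed to be isometric, nor is the circle action in Theorem 3 claimed to be affine.

The general construction needs odd order to ensure that no element of $\Gamma$ sends a nonzero frequency to its negative. The Klein bottle, treated separately, shows that odd order is not necessary. We do not know whether Theorem 4 holds for all flat manifolds, or whether the support of a level measure is smooth in every dimension.

## 6 Proofs

### 6.1 Support and uniqueness, proof of Proposition 2

We have $\kappa_{\mu,1}(x,x)=1+|\xi(x)|^2$ for an affine coordinate system $\xi$ on the affine hull of $Z$. Hence $Z$ is compact.

The identity $\kappa_{\mu,d}(x,x)=N_d$ extends to every $x$ in the real Zariski closure of $Z$. For such $x$, the Cauchy–Schwarz inequality gives $P(x)^2\le N_d\int P^2d\mu$ whenever $\deg P\le d$. Take $P(y)=(1-|y-x|^2/R^2)^j$ with $R$ large. If $x\notin Z$, the integral decays exponentially in $j$, while $N_{2j}$ grows polynomially. This is impossible, so $Z$ is algebraic.

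Let $\nu$ be a finite measure with support $Z$. Let $\mathbf M_\mu,\mathbf M_\nu$ be the two Gram matrices of a basis of $L^2_d(\mu)$. The Cauchy–Schwarz inequality for the eigenvalues of $\mathbf M_\mu^{-1}\mathbf M_\nu$ gives
$$\int\kappa_{\mu,d}(x,x)\,d\nu\int\kappa_{\nu,d}(x,x)\,d\mu=\operatorname{tr}(\mathbf M_\mu^{-1}\mathbf M_\nu)\operatorname{tr}(\mathbf M_\nu^{-1}\mathbf M_\mu)\ge N_d^2, \tag{1}$$
with equality only if the matrices are proportional. If $\nu$ is a level probability measure, equality holds for all $d$. The two measures then have the same moments and are equal. ∎

### 6.2 Curves, proof of Theorem 3

We use a rescaling to entire functions, as in [14], and a variation of the weight, in the spirit of [3].

**The equilibrium measure.** Since $\mu(\{x\})\le\Lambda_{\mu,d}(x)\to0$, the measure has no atoms and $Z$ has no isolated points. The complex Zariski closure $C$ of $Z$ is therefore a curve, each component of which has infinitely many real points. If $\Delta$ is its degree, then $N_d=\Delta d+O(1)$.

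Let $\pi\colon\tilde C\to\overline C$ be the normalization of the projective closure. Let $D$ be the pullback of the hyperplane at infinity, a divisor of degree $\Delta$. The fixed set $\tilde Z$ of complex conjugation on $\tilde C$ is a finite disjoint union of analytic circles. It avoids $D$, because $Z=C\cap\mathbb R^p$ is bounded. The map $\pi\colon\tilde Z\to Z$ is bijective outside finite sets, and it is onto because $Z$ has no isolated points. We regard $\mu$ as a measure on $\tilde Z$.

Every component of $\tilde C\setminus\tilde Z$ meets $D$. Otherwise the imaginary parts of the coordinates would vanish on it by the maximum principle, and the coordinates would be constant there. Let $g$ be the Green function of $\tilde C\setminus\tilde Z$ with poles on $D$, counted with multiplicity. It is positive off $\tilde Z$ and invariant under conjugation.

By reflection and Hopf's lemma, near each point of $\tilde Z$ we have $g=|\operatorname{Im}\theta|$ for a holomorphic coordinate $\theta$. This coordinate is unique up to sign and real translation. The total flux of $g$ through the two sides of $\tilde Z$ is $2\pi\Delta$, so $\omega=|d\theta|/(\pi\Delta)$ is a probability measure on $\tilde Z$. The maximum principle gives $|Q|\le e^{dg}\max_Z|Q|$ on $\tilde C$ whenever $\deg Q\le d$.

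**Rescaling.** Suppose that $Q_d\in L^2_d(\mu)$ are uniformly bounded on $Z$ and that $Q_d(a_d)=1$, with $a_d\in\tilde Z$. Along a subsequence, $a_d\to a$ and the functions $u\mapsto Q_d(\theta(a_d)+u/d)$ converge locally uniformly to an entire function $F$. It satisfies $F(0)=1$ and $|F(u)|\le \mathrm{const}\cdot e^{|\operatorname{Im}u|}$. By the Paley–Wiener theorem, $\int_{\mathbb R}F^2\ge\pi$, with equality only for $F(u)=\sin u/u$. Thus, for every neighbourhood $U$ of $a$ and every positive continuous function $w$ on $\tilde Z$, along this subsequence
$$\liminf N_d\int_UQ_d^2\,w\,d\omega\ \ge\ \frac{w(a)}\pi\int_{\mathbb R}F^2\ \ge\ w(a). \tag{2}$$

**Identification of $\mu$.** Let $(Q_d,a_d)$ maximize $w(a)Q(a)^2/\int Q^2w\,d\omega$ over nonzero $Q\in L^2_d(\mu)$ and $a\in\tilde Z$. Normalize so that $Q_d(a_d)=1$. Then $Q_d^2\le\max w/\min w$, so (2) applies to every subsequence. It gives $w(x)\kappa_{w\omega,d}(x,x)\le(1+o(1))N_d$ uniformly in $x$. Inserting this in (1), we obtain
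$$\int w\,d\omega\int w^{-1}d\mu\ge1 .$$
Equality holds for $w=1$. Taking $w=e^{\varepsilon h}$ and differentiating at $\varepsilon=0$ gives $\int h\,d\omega=\int h\,d\mu$ for all continuous $h$. Hence $\mu=\omega$.

**Smoothness.** Fix $x\in Z$ and let $Q_d=\kappa_{\mu,d}(x,\cdot)/N_d$. Then $|Q_d|\le1=Q_d(x)$ on $Z$, and $N_d\int Q_d^2\,d\omega=1$. By (2) with $w=1$, each preimage of $x$ in $\tilde Z$ contributes at least $1$ to this quantity in the limit. So there is exactly one preimage $a$, and there $F(u)=\sin u/u$. For $y\in Z$,
$$2N_d\,(1-Q_d(y))=\sum_i(P_i(y)-P_i(x))^2 .$$
If the derivative of $\pi$ vanished at $a$, the right side would vanish to fourth order in $\theta$. This would give $F''(0)=0$, a contradiction. Thus $\pi$ embeds $\tilde Z$. If $Z$ is connected, translation in $\theta$ is the required action. ∎

### 6.3 From graded algebras to embeddings

Write $e_k(x)=e^{2\pi ik\cdot x}$ for $k\in\mathbb Z^n$. We identify functions on $M$ with $\Gamma$-invariant functions on $T$. For a finite-dimensional space $E$ of complex functions with orthonormal basis $(g_i)$, put $K_E=\sum_i|g_i|^2$. This function is additive over orthogonal sums.

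**Lemma 6.** *Let $\mathcal P_0=\mathbb C,\mathcal P_1,\mathcal P_2,\dots$ be spaces of $\Gamma$-invariant trigonometric polynomials, closed under complex conjugation. Assume:*

1. *$\mathcal P_d\mathcal P_{d'}\subset\mathcal P_{d+d'}$ for all $d,d'$.*
2. *For some rational polytope $\Pi$, the graded algebra $\mathcal B=\bigoplus_d\operatorname{span}\{e_k:k\in d\Pi\cap\mathbb Z^n\}$ contains $\mathcal P=\bigoplus_d\mathcal P_d$ and is integral over it.*
3. *Each invariant trigonometric polynomial lies in $\mathcal P_d$ for all large $d$.*
4. *$K_{\mathcal P_d}$ is constant for all large $d$.*

*Then the conclusion of Theorem 4 holds for $M$.*

*Proof.* The algebra $\mathcal B$ is finitely generated by Gordan's lemma, and then so is $\mathcal P$ by the Artin–Tate lemma. A standard property of finitely generated graded algebras gives, for every sufficiently divisible $e$, that $\mathcal P_{de}$ is spanned by products of $d$ elements of $\mathcal P_e$, for all $d\geq 1$.

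Invariant trigonometric polynomials are $C^1$-dense in $C^\infty(M)$, so finitely many of them embed $M$. Take $e$ so large that $\mathcal P_e$ contains these and the constants, and that condition 4 holds from degree $e$ on. Let $1,\phi_1,\dots,\phi_p$ be a real basis of $\mathcal P_e$, and put $\Phi=(\phi_1,\dots,\phi_p)$. Then $\Phi$ is an embedding, and $L^2_d(\Phi_*\lambda)$ pulls back to the real functions in $\mathcal P_{de}$. So the diagonal of its kernel is the constant $K_{\mathcal P_{de}}$. ∎

### 6.4 The Klein bottle, proof of the first case of Theorem 4

Write $T=\{(z,v)\in\mathbb C^2:|z|=|v|=1\}$, with $\Gamma$ generated by $\gamma(z,v)=(-z,1/v)$. Put
$$u_1(w)=\frac{w^4(1+\sqrt7\,w)}{\sqrt8},\qquad u_2(w)=\frac{w^6(1-\sqrt7\,w)}{\sqrt8}.$$
For $|w|=1$, direct expansion gives
$$\sum_{i=1}^2|u_i(w)|^2=2,\qquad\sum_{i=1}^2u_i(-w)\overline{u_i(w)}=-\frac32. \tag{3}$$

For $\varepsilon\in\{-1,0,1\}$ let
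$$\mathcal O_\varepsilon=\mathbb C+\mathbb Cu_1(\varepsilon w)+\mathbb Cu_2(\varepsilon w)+w^8\mathbb C[w].$$
These are algebras, since $w^4$ divides both $u_i$, and $\mathcal O_0\subset\mathcal O_{\pm1}$. For even $L\ge8$, let $\mathcal Q_\varepsilon(L)$ be the space of Laurent polynomials $g$ such that $w^Lg(1/w)\in\mathcal O_\varepsilon$ and $w^Lg(w)\in\mathcal O_{-\varepsilon}$. It has an orthonormal basis consisting of
$$z^{\pm L},\qquad z^k\ \ (|k|\le L-8),\qquad z^Lu_i(\varepsilon/z),\quad z^{-L}u_i(-\varepsilon z)\ \ (i=1,2),$$
where the last four functions are omitted when $\varepsilon=0$. By (3), the sum of $|g(z)|^2$ over this basis is constant, and
$$\sum_gg(-z)\overline{g(z)}=\begin{cases}2+1-\frac32-\frac32=0,&\varepsilon=\pm1,\\ 2+1=3,&\varepsilon=0.\end{cases} \tag{4}$$

Define $\tilde{\mathcal P}_0=\mathbb C$ and, for $d\ge1$,
$$\tilde{\mathcal P}_d=\bigoplus_{|l|\le d}v^l\,\mathcal Q_{\operatorname{sgn}l}(16d-8|l|).$$
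Both conjugation and $z\mapsto-z$ exchange $\mathcal Q_\varepsilon(L)$ with $\mathcal Q_{-\varepsilon}(L)$. So $\tilde{\mathcal P}_d$ is stable under conjugation and under $\gamma$. Let $\mathcal P_d$ be its $\gamma$-invariant part. We check the conditions of Lemma 6.

Multiply the summands indexed by $(l,d)$ and $(l',d')$, with parameters $L$ and $L'$. If $ll'\ge0$, the summand indexed by $(l+l',d+d')$ has parameter $L+L'$. It contains the product because the $\mathcal O_\varepsilon$ are algebras containing $\mathcal O_0$. If $ll'<0$, its parameter is at least $L+L'+16$, so it contains $v^{l+l'}z^k$ for all $|k|\le L+L'$. This proves condition 1.

Let $\Pi$ be the hexagon with vertices $(\pm16,0)$ and $(\pm8,\pm1)$. The six vertex monomials lie in $\tilde{\mathcal P}_1$. Hence $\mathcal B$ is integral over $\bigoplus_d\tilde{\mathcal P}_d$, which is integral over its invariants. This proves condition 2, and condition 3 is clear.

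Finally, for an orthonormal basis $(g_j)$ of $\tilde{\mathcal P}_d$,
$$K_{\mathcal P_d}=\frac12\sum_j|g_j|^2+\frac12\sum_j(g_j\circ\gamma)\,\overline{g_j}.$$
The first sum is constant. The summand indexed by $l$ contributes $v^{-2l}$ times (4) to the second sum. Hence $K_{\mathcal P_d}=\frac12(\dim\tilde{\mathcal P}_d+3)$, which proves condition 4. ∎

### 6.5 Odd holonomy, proof of the second case of Theorem 4

Let $q=|\Gamma|$ be odd, and write $\gamma x=A_\gamma x+b_\gamma$. Choose $x_0\in T$ with $qx_0=\sum_\gamma b_\gamma$. Summing $b_{\gamma\gamma'}=A_\gamma b_{\gamma'}+b_\gamma$ over $\gamma'$ gives $q(\gamma x_0-x_0)=0$. Taking $x_0$ as origin, we may assume that $qb_\gamma=0$ in $T$.

Frequencies are row vectors, and we write $k\gamma=kA_\gamma$. The group $G=\{\pm A_\gamma\}$ has order $2q$. Put
$$f_k=\sum_\gamma e_k\circ\gamma=\sum_\gamma e_k(b_\gamma)\,e_{k\gamma}.$$
Then $\overline{f_k}=f_{-k}$, and $f_{k\gamma}$ is a unimodular multiple of $f_k$. Functions $f_k$ from different $\Gamma$-orbits are orthogonal. If $k$ has trivial stabilizer, then $\int|f_k|^2d\lambda=q$. For a finite $\Gamma$-invariant set $S\subset\mathbb Z^n$, let $E(S)=\operatorname{span}\{f_k:k\in S\}$. We have
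$$f_kf_l=\sum_\gamma e_l(b_\gamma)f_{k+l\gamma},\qquad K_{E(S)}=\frac1{q^2}\sum_{k\in S}|f_k|^2. \tag{5}$$
The second identity holds because the $f_k/q$ are the orthogonal projections onto $E(S)$ of the orthonormal basis $(e_k)_{k\in S}$ of a space containing $E(S)$.

Lemma 7 provides finite sets $B,B'\subset\mathbb Z^n$ of equal size, containing $0$, with $(B-B)\cap(B'-B')=\{0\}$. Each satisfies
$$\sum_{s\in B}f_{k+s}\overline{f_{l+s}}=|B|\,f_{k-l}\qquad(k,l\in\mathbb Z^n). \tag{6}$$
In particular, the sum of $|f_k|^2$ over any translate of $B$ or $B'$ is constant.

Lemma 8 provides a norm $\|k\|=\max_{\ell\in\mathcal L}\ell(k)$, where $\mathcal L$ is a finite $G$-invariant set of nonzero integer linear forms, such that
$$\|k+kg\|<2\|k\|\quad\text{whenever }k\in\mathbb R^n,\ g\in G,\ kg\ne k. \tag{7}$$
Since $q$ is odd, $k\gamma=-k$ implies $k=0$. Applying (7) to $g=-A_\gamma$ and using compactness, we find $\eta\in(0,1)$ with
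$$\|k-k\gamma\|\le2(1-\eta)\|k\|\quad\text{for all }k\text{ and }\gamma. \tag{8}$$

Let $\beta=\max_{s\in B\cup B'}\|s\|$. Let $R$ be a positive integer such that every point of $\mathbb R^n$ is within distance $R$ of $\mathbb Z^n$. Put $C_1=12R/\eta+2R$, and fix an integer $C_2\ge10R+2C_1$. Finally, let $m\ge\beta$ be a large multiple of $q$, and put $c=8Rm$. Residues are taken modulo $m$, and constants in $O(\cdot)$ do not depend on $m$.

**Step 1: a first family and its error.** The *depth* of a pair $(k,d)\in\mathbb Z^n\times\mathbb N$ is $\delta(k,d)=md-\|k\|$. It is superadditive. Define the $G$-invariant sets
$$J_d=\{k\in m\mathbb Z^n:\delta(k,d)\ge0\},\qquad I_d=\{k\in\mathbb Z^n:\delta(k,d)\ge c\},\qquad S_d=J_d\cup I_d,$$
and put
$$\rho(k,d)=\mathbf 1_{S_d}(k)-\frac1{|B|}\sum_{s\in B}\mathbf 1_{I_d}(k-s)\in[-1,1].$$
By (5) and (6),
$$K_{E(S_d)}=\frac{|I_d|}q+\frac1{q^2}\sum_k\sum_\gamma\rho(k,d)\operatorname{Re}\big(e_{-k}(b_\gamma)f_{k-k\gamma}\big). \tag{9}$$

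Call the residue of $k$ *exceptional* if some $\ell(k)$, $\ell\in\mathcal L$, is within $\beta$ of $m\mathbb Z$. A linear congruence with fixed integer coefficients, not all zero, has $O(m^{n-1})$ solutions modulo $m$, whatever its right side. So there are $O(m^{n-1})$ exceptional residues.

If $\rho(k,d)\ne0$, then either $|\delta(k,d)-c|\le\beta$ or $k\in J_d\setminus I_d$. In both cases the residue of $k$ is exceptional and $0\le\delta(k,d)\le9Rm$.

**Step 2: sorting the error terms.** The *profile* of a pair of nonnegative depth is the vector
$$\sigma(k,d)=\big(\min\{md-\ell(k),\,C_2m\}\big)_{\ell\in\mathcal L}.$$
A *type* is a set consisting of all such pairs with a given residue and a given profile. There are at most $(C_2+1)^{|\mathcal L|}$ types for each residue.

Suppose that $0\le\delta(k,d)\le9Rm$ and $\|u\|\le C_1m$. Then
$$\delta(k+u,d)\ \text{ depends only on $u$ and the type of }(k,d). \tag{10}$$
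Indeed, this depth is $\min_\ell\,(md-\ell(k)-\ell(u))$, and it is at most $(9R+C_1)m$. A form whose profile entry is $C_2m$ contributes at least $(10R+C_1)m$, so it cannot attain the minimum.

It follows that $\rho$ has a constant value $\rho_X$ on each type $X$, and that $\rho_X\ne0$ for only $O(m^{n-1})$ types. The factor $e_{-k}(b_\gamma)$ is also constant on each type, because $q$ divides $m$.

Order pairs by setting $(k,d)\preceq(k+a,d+d')$ whenever $d'\geq 0$ and $a\in J_{d'}$. Along this order the residue is constant and every profile entry is nondecreasing. So a pair lying between two elements of a type belongs to that type.

For a type $X$, the set $X\gamma=\{(k\gamma,d):(k,d)\in X\}$ is again a type, with permuted profile. Suppose that $\rho_X\ne0$ and that some element of $X$ is comparable with some element of $X\gamma$. The two profiles are then comparable and have the same sum, so they are equal. For any $(k,d)\in X$, choose $\ell$ with $\ell(k)=\|k\|$. The corresponding profile entry is less than $C_2m$, so $\ell(k\gamma)=\ell(k)$. Hence $\|k+k\gamma\|=2\|k\|$, and (7) gives $k\gamma=k$. In this case all terms of (9) coming from $(X,\gamma)$ are constant.

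Call $(X,\gamma)$ a *defect* if $X$ is infinite, $\rho_X\ne0$, and no element of $X$ is comparable with an element of $X\gamma$. There are $O(m^{n-1})$ defects. For large $d$, every nonconstant term of (9) comes from a defect.

**Step 3: reserving frequencies for each defect.** We treat the defects one at a time. Let $j=(X,\gamma)$, and let $r$ be the residue of $X$.

For large $m$, the set $(B-B)\cup(B'-B')$ injects into $(\mathbb Z/m)^n$. We can therefore choose $B_j\in\{B,B'\}$ so that $r-r\gamma$ is not the residue of a nonzero element of $B_j-B_j$. Then the addition map $\{r,r\gamma\}\times B_j\to(\mathbb Z/m)^n$ is injective. This includes the case $r=r\gamma$, where the first factor has one element.

Choose $(k_0,d_0)\in X$ with $\|k_0\|\ge12Rm/\eta$, which is possible because $X$ is infinite. By (8) and Lemma 9, there is $t_0\in\mathbb R^n$ with $\|t_0\|\le12Rm/\eta$ and
$$\|k_0+t_0\|=\|k_0\gamma+t_0\|=md_0-12Rm.$$
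Every residue class contains an integer vector $t$ with $\|t-t_0\|\le Rm$. For any such $t$,
$$c\le\delta(k+t+s,d)<2c\qquad\text{for all }(k,d)\in X\cup X\gamma,\ s\in B_j. \tag{11}$$
Indeed, at $(k_0,d_0)$ and $(k_0\gamma,d_0)$ these depths lie in $[10Rm,14Rm]$. Since $\|t+s\|\le C_1m$, (10) extends this to both types.

Put $\Omega_j=\{r,r\gamma\}+t+B_j\subset(\mathbb Z/m)^n$. We choose the residue of $t$ so that:

- **(a)** neither $r+t$ nor $r\gamma+t$ is exceptional;
- **(b)** $\Omega_jg\cap\Omega_j=\emptyset$ for every $g\in G\setminus\{I\}$;
- **(c)** $\Omega_j\cap\Omega_ig=\emptyset$ for every earlier defect $i$ and every $g\in G$.

Condition (a) excludes $O(m^{n-1})$ residues. So does (b), which forbids a bounded number of values of $t(g-I)$. Condition (c) excludes $O(1)$ residues for each of the $O(m^{n-1})$ earlier defects. There are $m^n$ residues, so all choices can be made if $m$ is large. Fix such an $m$.

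A *position* for $j$ is a pair $(k,d)$ with residue $r$ or $r\gamma$. Its *block* is $k+t+B_j$. For fixed $d$, the blocks partition the frequencies with residue in $\Omega_j$. By (b), these frequencies have trivial stabilizers and lie in distinct $G$-orbits. The set $I_d$ is defined by the inequalities $\ell(k)\le md-c$, and $md-c\in m\mathbb Z$. Hence, by (a), each block is either contained in $I_d$ or disjoint from it.

**Step 4: the corrected family.** Let $\Omega$ be the union of the disjoint sets $\Omega_jg$, over all defects $j$ and all $g\in G$. By (b), $0\notin\Omega$. Let $S'_d$ be $S_d$ with all frequencies of residue in $\Omega$ removed. Then $J_d\subset S_d'$, and $S_d\setminus S'_d$ is a disjoint union of $G$-images of whole blocks. By (5) and (6), $K_{E(S'_d)}$ differs from $K_{E(S_d)}$ by a constant.

Fix a defect $j=(X,\gamma)$. Let $Y$ be the set of positions $(k,d)$ whose block lies in $I_d$ and which are not $\preceq$ any element of $X\cup X\gamma$. Choose $\alpha,\alpha'\in\mathbb C$ with
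$$|\alpha|^2+|\alpha'|^2=1,\qquad\alpha\overline{\alpha'}=-\frac{\rho_X\,e_{-r}(b_\gamma)}{4q|B|}.$$
This is possible because the last number has modulus at most $1/2$. Let $W_{j,d}$ be the span of the following functions, where $s$ ranges over $B_j$:
$$f_{k+t+s}\quad\text{for }(k,d)\in Y,\qquad\quad g_{k,s}=\alpha f_{k+t+s}+\alpha'f_{k\gamma+t+s}\quad\text{for }(k,d)\in X.$$
By (11), $W_{j,d}\subset E(I_d)$. The sets $Y$, $X$ and $X\gamma$ are disjoint, so the listed functions are orthogonal, each with squared norm $q$. By (6),
$$\sum_{s\in B_j}|g_{k,s}|^2=|B|\Big(q+2\operatorname{Re}\big(\alpha\overline{\alpha'}f_{k-k\gamma}\big)\Big).$$
Consequently
$$K_{W_{j,d}}+K_{\overline{W_{j,d}}}=\mathrm{const}-\frac1{q^2}\sum_{k:\,(k,d)\in X}\rho_X\operatorname{Re}\big(e_{-k}(b_\gamma)f_{k-k\gamma}\big). \tag{12}$$

Define
$$\mathcal P_d=E(S'_d)\oplus\bigoplus_j\big(W_{j,d}\oplus\overline{W_{j,d}}\big).$$
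The summands are orthogonal, because their Fourier spectra occupy disjoint sets of residues. The space $\mathcal P_d$ is closed under conjugation, and $\mathcal P_0=\mathbb C$. Each expression (12) cancels the contribution of its defect to (9). Thus $K_{\mathcal P_d}$ is constant for large $d$, which is condition 4 of Lemma 6.

**Step 5: the corrected family is an algebra.** We first show that
$$f_l\in\mathcal P_d\quad\text{whenever }\delta(l,d)\ge2c. \tag{13}$$
This is clear if the residue of $l$ is outside $\Omega$. Otherwise, after applying an element of $G$, we may write $l=k+t+s$ in the block of a position $(k,d)$ for some defect. This block meets $I_d$, so it lies in $I_d$. If $(k,d)\preceq(k',d')\in X\cup X\gamma$, then $\delta(k'+t+s,d')\ge2c$, contrary to (11). So $(k,d)\in Y$. This proves (13), and with it condition 3.

Next we show that
$$f_a\,\mathcal P_d\subset\mathcal P_{d+d'}\quad\text{for }a\in J_{d'}. \tag{14}$$
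Since $q$ divides $m$, (5) gives $f_af_k=\sum_{\gamma'}f_{k+a\gamma'}$. We have $S'_d+J_{d'}\subset S'_{d+d'}$, and each set $Y$ is closed upwards for $\preceq$. So only the functions $g_{k,s}$ need attention. Reindexing the second sum by $\gamma'\mapsto\gamma'\gamma$, we get
$$f_a\,g_{k,s}=\alpha\sum_{\gamma'}f_{k+a\gamma'+t+s}+\alpha'\sum_{\gamma'}f_{(k+a\gamma')\gamma+t+s}.$$
Fix $\gamma'$ and put $\xi=(k+a\gamma',d+d')$. If $\xi\in X$, the two corresponding terms add up to a generator of $W_{j,d+d'}$.

Suppose that $\xi\notin X$. Since $\xi$ lies above an element of $X$, Step 2 shows that it lies below no element of $X$. It lies below no element of $X\gamma$ either, by the definition of a defect. Its block lies in $I_{d+d'}$ by (11). So $\xi\in Y$. Exchanging the roles of $X$ and $X\gamma$ gives $\xi\gamma\in Y$. Both terms then belong to $W_{j,d+d'}$, and (14) follows.

Now $\mathcal P_d=E(J_d)+(\mathcal P_d\cap E(I_d))$. Products with a factor in $E(J_d)$ are covered by (14). Products in $E(I_d)E(I_{d'})$ involve only frequencies of depth at least $2c$ in degree $d+d'$, and are covered by (13). This proves condition 1.

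Finally, take $\Pi=\{k:\|k\|\le m\}$. Taking $m$-th powers of monomials shows that $\mathcal B$ is integral over $\bigoplus_d\operatorname{span}\{e_k:k\in J_d\}$. This algebra is integral over its ring of invariants $\bigoplus_dE(J_d)$, which lies in $\mathcal P$. So condition 2 holds, and Lemma 6 completes the proof. ∎

### 6.6 Absence of symmetry, proof of Corollary 5

We use a theorem of Conner and Raymond [4]: a compact connected Lie group acting continuously and effectively on a closed aspherical manifold is a torus, of dimension at most the rank of the centre of the fundamental group. In particular, a connected closed aspherical manifold that is homogeneous is a torus.

The product of the Klein bottle with $n-2$ circles is aspherical and is not a torus. It carries a level measure by Theorem 4 and Lemma 1. This proves the first assertion.

For the second we use a classical type of flat manifold, see [8]. Let $\zeta=e^{2\pi i/3}$ and $E=\mathbb C/\mathbb Z[\zeta]$. The point $o=1/(1-\zeta)\in E$ has order three and is fixed by multiplication by $\zeta$. Let $\chi_1,\dots,\chi_4$ be pairwise independent linear forms on $\Gamma=(\mathbb Z/3)^2$, and put $\chi_5=\chi_1$. Let $\Gamma$ act on $E^4$ by
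$$\gamma\cdot(z_i)_{i\le4}=\big(\zeta^{\chi_i(\gamma)}z_i+\chi_{i+1}(\gamma)\,o\big)_{i\le4}.$$
Each nonzero $\gamma$ acts on one factor by a nontrivial translation, and has nontrivial linear part on the other three. Hence $E^4/\Gamma$ is a flat $8$-manifold with holonomy of order nine, and Theorem 4 applies.

The centre of its fundamental group consists of the lattice vectors fixed by all the linear parts, so it is trivial. By [4], a compact Lie group acting effectively has trivial identity component, and is therefore finite. ∎

## Appendix: Technical lemmas

**Lemma 7.** *In the setting of Section 6.5, there are finite sets $B,B'\subset\mathbb Z^n$ of equal size, both containing $0$ and satisfying (6), with $(B-B)\cap(B'-B')=\{0\}$.*

*Proof.* We use the product construction familiar from switching components in discrete tomography. For $\gamma\ne1$, the set $\{\gamma x-x:x\in T\}$ is a coset of a closed subgroup. It contains $b_\gamma$, and it avoids $0$ because the action is free. So some character $e_{u_\gamma}$ takes on it a constant value different from $1$, which is a $q$-th root of unity.

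This remains true when $u_\gamma$ is multiplied by an integer congruent to $1$ modulo $q$. With rapidly growing multipliers, the sums $\sum_{\gamma\ne1}i_\gamma u_\gamma$, $0\le i_\gamma<q$, are distinct. Let $B$ be the set of these sums. Then
$$\sum_{s\in B}e_s=\prod_{\gamma\ne1}\big(1+e_{u_\gamma}+\dots+e_{u_\gamma}^{q-1}\big)$$
vanishes at $\gamma x-\gamma'x$ whenever $\gamma\ne\gamma'$. Therefore
$$\sum_{s\in B}f_{k+s}(x)\overline{f_{l+s}(x)}=\sum_{\gamma,\gamma'}e_k(\gamma x)\,e_{-l}(\gamma'x)\sum_{s\in B}e_s(\gamma x-\gamma'x)=|B|\,f_{k-l}(x).$$
For $B'$, take the dilate of $B$ by a large integer congruent to $1$ modulo $q$. ∎

**Lemma 8.** *For every finite group $G\subset GL_n(\mathbb Z)$ there is a finite $G$-invariant set $\mathcal L$ of nonzero integer linear forms such that $\|k\|=\max_{\ell\in\mathcal L}\ell(k)$ is a norm satisfying (7).*

*Proof.* Fix a $G$-invariant inner product. Let $g\in G$, and let $F$ be its fixed space, which is rational. For a unit vector $k\in F^\perp$, the form $h=\langle\cdot,k-kg\rangle$ vanishes on $F$ and satisfies $h(k)>0>h(kg)$. By approximation, some integer form has the same properties. These inequalities persist near $k$. By compactness, there are finitely many integer forms vanishing on $F$ such that, for each $k\notin F$, one of them takes opposite signs at $k$ and $kg$.

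Let $H$ be a finite $G$-invariant set of integer forms containing these forms for all $g$, and the coordinate forms. Put $\|k\|=\sum_{h\in H}|h(k)|$. Then (7) holds, and we take for $\mathcal L$ the nonzero forms $\sum_{h\in H}\pm h$. ∎

**Lemma 9.** *In a real normed space, let $\|a\|=\|b\|=\varrho$ and $\|a-b\|\le2(1-\eta)\varrho$, where $0<\eta<1$. If $0<\Delta\le\eta\varrho$, there is a vector $t$ with $\|t\|\le\Delta/\eta$ and $\|a+t\|=\|b+t\|=\varrho-\Delta$.*

*Proof.* Put $t=-s((1-\tau)a+\tau b)$, for $0\le\tau\le1$ and $0\le s\le s_0=\Delta/(\eta\varrho)$. Then $\|t\|\le\Delta/\eta$. By the triangle inequality, $F_1=\|a+t\|-\|b+t\|$ is nonpositive at $\tau=0$ and nonnegative at $\tau=1$.

If $\tau\le1/2$, the identity $a+t=(1-s)a+s\tau(a-b)$ gives $\|a+t\|\le(1-s\eta)\varrho$. If $\tau\ge1/2$, the same bound holds for $\|b+t\|$. Hence $F_2=\min\{\|a+t\|,\|b+t\|\}-\varrho+\Delta$ is positive at $s=0$ and nonpositive at $s=s_0$. By the Poincaré–Miranda theorem, $F_1$ and $F_2$ have a common zero. ∎
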